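# Lifting every nontrivial TSP facet to quadratic TSP facets by cloning and shortcutting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every nontrivial facet of the symmetric or asymmetric traveling salesman polytope on $m\ge5$ nodes, once its nodes are cloned sufficiently often, can be strengthened by a closed formula to a facet of the quadratic traveling salesman polytope. The same holds for the polytopes with variables for paths of any fixed length. In the quadratic case the formula shortcuts a set of 2-edges that does not depend on the facet. We prove that the least number of nodes on which such a universal set exists is $2^{\Theta(m)}$ in the symmetric case, but only $\Theta(m^2)$ in the asymmetric case. If auxiliary nodes with other coefficients are admitted, $O(m^2)$ nodes give explicit facets in the symmetric case as well.

**Keywords:** traveling salesman problem, quadratic traveling salesman problem, lifting, polyhedral combinatorics

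**MSC:** 90C57, 90C27

## 1 Introduction

In the quadratic traveling salesman problem a tour pays for every three consecutive nodes. The problem comes from an application in biology [9] and contains the angular-metric traveling salesman problem [1]. It has a symmetric version (SQTSP) and an asymmetric version (AQTSP), which we treat in parallel.

Let $V$ be a set of $n$ nodes. A *$k$-edge* is a sequence of $k+1$ distinct nodes. In the symmetric case tours are undirected and a $k$-edge is identified with its reverse. We write $P^k_n$ for the convex hull of the incidence vectors $y$ of the sets of $k$-edges of tours. Thus $P^1_n$ is the usual traveling salesman polytope, whose variables we call $x$. Up to the redundant coordinates $x_{uv}=\sum_w y_{uvw}$, the polytope $P^2_n$ is $P_{\mathbf{SQTSP}_n}$ or $P_{\mathbf{AQTSP}_n}$.

Every valid inequality of $P^1_n$ is valid for $P^2_n$, but a facet need not stay a facet. Fischer and Helmberg [6] strengthen such inequalities by counting certain 2-edges $uvw$ like the edge $uw$. This yields facets for subtour elimination constraints, but already fails to do so for the simplest comb. Fischer [4] develops the asymmetric counterpart. Fischer and Fischer [5] add a second type of 2-edges and obtain valid liftings of all clique tree inequalities [8]. They prove the facet property for lifted subtour elimination constraints and leave more complex facet classes to future research. The facet proofs in these papers concern individual families of inequalities.

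The aim of this paper is a lifting that produces facets regardless of the facet one starts from. Let $m\ge5$, $[m]=\{1,\dots,m\}$, and let $\sum c_{ij}x_{ij}\ge\gamma$ define a nontrivial facet of $P^1_m$, written in tight triangular form (Section 2). Partition $V$ into nonempty *classes* $V_1,\dots,V_m$, and let $\bar v$ be the index of the class of $v$. Put

$$c_{uv}:=c_{\bar u\bar v},\qquad \Delta_{uvw}:=c_{uv}+c_{vw}-c_{uw}\ge0,$$

where $c_{jj}=0$. The inequality

$$\sum_{uv}c_{uv}x_{uv}\ge\gamma \tag{1}$$

arises by *cloning* nodes, also called zero node lifting [3, 10]. For a set $\mathcal S$ of 2-edges we consider its strengthening

$$\sum_{uv}c_{uv}x_{uv}-\sum_{uvw\in\mathcal S}\Delta_{uvw}\,y_{uvw}\ge\gamma . \tag{2}$$

Our main result, Theorem 6, shows that (2) defines a facet of $P^2_n$ for

$$\mathcal S=\{uvw:\ \bar v>\bar u\text{ and }\bar v>\bar w\}, \tag{3}$$

provided that $|V_1|\ge49$ and each class is larger than all earlier classes together. It also gives the corresponding facets of $P^k_n$ for every $k\ge2$, under a similar growth condition.

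The set (3) works for all facets at once, but needs exponentially many nodes. In Section 4 we prove that in the symmetric case this is unavoidable for any set $\mathcal S$ that works for all facets. In Section 5 we show that the asymmetric case behaves differently: another set works with $20m^2$ nodes, and this order is optimal. The Appendix gives explicit symmetric facets on $O(m^2)$ nodes that are not of the form (2). Cloning is essential in all these results, and we have not optimized the constants.

The shortcut idea in (2) is that of [6]. The counting argument that makes (3) valid appears in the work of Axenovich et al. [2] on edge colorings in which every Hamiltonian cycle meets every color. Their logarithmic bound on the number of colors suggested Theorem 10. Labeling a sliding window by its minimum, as we do for general $k$, is known from document fingerprinting [11].

## 2 Tight triangular inequalities

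Throughout, $m\ge5$. In the symmetric case all coefficient vectors of inequalities and equations are invariant under reversal, so a tour may be traversed in either direction. We use two classical facts [7]:

- The degree equations generate all linear equations valid for $P^1_m$.
- The subtour elimination constraints for sets of size $2,\dots,m-2$ define facets of $P^1_m$.

A facet is *trivial* if it is a face $\{x_{ij}=0\}$. The following normal form is due to Naddef and Rinaldi [10]; see [3] for the asymmetric case.

**Definition 1** *A* base inequality *is an inequality $\sum c_{ij}x_{ij}\ge\gamma$ that defines a nontrivial facet of $P^1_m$ and is* tight triangular. *That is, with $c_{jj}=0$, the numbers $\Delta_{ijl}=c_{ij}+c_{jl}-c_{il}$ are nonnegative for all $i,j,l\in[m]$, and for each $j$ there are distinct $i,l\ne j$ with $\Delta_{ijl}=0$.*

Every nontrivial facet is defined by a base inequality. Indeed, let $\delta_j$ be the minimum of $\Delta_{ijl}$ over distinct $i,l\neq j$, and subtract $(\delta_i+\delta_j)/2$ from $c_{ij}$ for $i\ne j$. This changes all tour lengths by the same constant and lowers $\Delta_{ijl}$ by $\delta_j$ for distinct $i,j,l$. The remaining conditions follow from $\Delta_{iji}=\Delta_{ijl}+\Delta_{jil}$.

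We call a tour of $[m]$ *tight* if its $c$-length is $\gamma$.

**Lemma 2** *Every base inequality has the following properties.*

*a) Every closed walk that visits all of $[m]$ has length at least $\gamma$.*

*b) For all $i\ne j$ some tight tour passes directly from $i$ to $j$.*

*c) Let $d=(d_{ij})$ have zero diagonal, and be symmetric in the symmetric case. Suppose that all tight tours have the same $d$-length, and that $d_{ij}+d_{jl}=d_{il}$ whenever $\Delta_{ijl}=0$. Then there are numbers $\lambda,\beta_1,\dots,\beta_m$ with $d_{ij}=\lambda c_{ij}+\beta_j-\beta_i$ for all $i,j$.*

**Proof.** For a), delete repeated visits and use the triangle inequality. If b) failed, the facet would be contained in the proper face $\{x_{ij}=0\}$ and hence be trivial.

In c), the facet property gives $d_{ij}=\lambda c_{ij}+\alpha_i+\beta_j$ for $i\ne j$. For fixed $j$ choose distinct $i,l\ne j$ with $\Delta_{ijl}=0$. Then $0=d_{ij}+d_{jl}-d_{il}=\alpha_j+\beta_j$. $\square$

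## 3 The lifting approach

We fix a base inequality and $k\ge2$. We first derive a facet criterion that serves for all our constructions. It does not require the dimension of $P^k_n$.

Let $U\subset V$ be a possibly empty set of *special* nodes. The other nodes are *ordinary*. A *word* is a sequence whose entries are nodes, none of them repeated, or numbers from $[m]$. Each occurrence of a number $j$ stands for a further ordinary node of $V_j$, and $j^k$ denotes $k$ repetitions of $j$. For $W\subset V$, a *$W$-word* is a word all of whose node entries lie in $U\cup W$.

A function on sequences of length $k+1$ is extended to longer sequences, cyclic sequences and tours by summing over all their windows of $k+1$ consecutive entries. For a sequence $\tau$ of length $k+1$, let $\tau^-$ and $\tau^+$ be its first and its last $k$ entries.

**Definition 3** *A function $f$ on the $k$-edges is* regular *if it is invariant under permutations of the ordinary nodes within each class, and if for all $i,j\in[m]$ and $u\in U\cap V_j$*

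$$f(j^{k+1})=0,\qquad f(i^kj^k)=c_{ij},\qquad f(j^kuj^k)=0,$$

$$|V_j\setminus U|\ \ge\ k\,|V_j\cap U|+(2k+3)^2. \tag{4}$$

*A word $i^kQj^k$, where $i=j$ is allowed, is* neutral *if $Q$ has at most $2k+2$ entries and $f(i^kQj^k)=c_{ij}$.*

The middle part $Q$ of a neutral word can be inserted into a suitable tour with $f$-value $\gamma$ without changing that value. The next lemma draws the algebraic consequence.

**Lemma 4** *Let $f$ be regular, and let $g$ be a function on the $k$-edges that takes the same value on all tours $K$ with $f(K)=\gamma$. Let $W\subset V$ with $|W|\le4k+4$. Then there are a number $\lambda$, node weights $\mu$, and a function $e$ on the $W$-words of length $k+1$ such that $e$ vanishes on all neutral $W$-words and*

$$g(\tau)=\lambda f(\tau)+\sum_{v\in\tau}\mu(v)+e(\tau)\quad\text{for all $k$-edges $\tau$ within }W. \tag{5}$$

**Proof.** Put $N=U\cup W$ and $O_j=V_j\setminus N$. By (4),

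$$|O_j|\ge k\,(|V_j\cap N|+2)+2k+2. \tag{6}$$

*Averaging.* For a $W$-word $\tau$ of length $k+1$, let $\bar g(\tau)$ be the average of $g$ over all ways of replacing its numbers $j$ by distinct nodes of $O_j$. Call a cyclic $W$-word *complete* if it contains each node of $N$ once and each number $j$ exactly $|O_j|$ times. The value of $\bar g$ on a complete word is an average of values $g(K)$ over tours $K$ that have the same $f$-value as the word. Hence $\bar g$ is constant on the complete words of $f$-value $\gamma$.

Define $h(\tau)=\bar g(\tau)-\sum_{a\in\tau}\mu(a)$, where the sum runs over the entries of $\tau$. We first choose $\mu(j)$ so that $h(j^{k+1})=0$, and then $\mu(u)$ so that $h(j^kuj^k)=0$ for $u\in N\cap V_j$. On complete words $h$ and $\bar g$ differ by a constant. So $h$ is also constant on the complete words of $f$-value $\gamma$. Put $d_{ij}=h(i^kj^k)$. Then $d_{jj}=0$, and $d$ is symmetric in the symmetric case.

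*Blocks.* A *$j$-block* is a word formed from the number $j$ and nodes of $N\cap V_j$ that begins and ends with $j^k$ and has at least $k$ numbers between any two nodes. Both $f$ and $h$ vanish on blocks. Given a tour $\pi$ of $[m]$, we can form a complete word by concatenating one block per class in the order $\pi$. Its $f$-value is the $c$-length of $\pi$, and its $h$-value is the $d$-length of $\pi$. Therefore all tight tours have the same $d$-length.

*Insertion.* Let $i^kQj^k$ be a neutral $W$-word. If $i\ne j$, take a tight tour $\pi$ that passes from $i$ to $j$ (Lemma 2b) and place $Q$ between the $i$-block and the $j$-block. If $i=j$, take any tight tour $\pi$ and place $Q$ between two $i$-blocks. In both cases the blocks are built from the nodes and numbers not used by $Q$, which is possible by (6).

The resulting complete word has $f$-value $\gamma$. Its $h$-value is the $d$-length of $\pi$ plus $h(i^kQj^k)-d_{ij}$. Thus

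$$h(i^kQj^k)=d_{ij}. \tag{7}$$

If $\Delta_{ijl}=0$, then $i^kj^kl^k$ is neutral, and (7) gives $d_{ij}+d_{jl}=d_{il}$. By Lemma 2c, $d_{ij}=\lambda c_{ij}+\beta_j-\beta_i$.

Let $\psi(j^k)=\beta_j$, let $\psi$ be zero on all other words of length $k$, and set

$$e(\tau)=h(\tau)-\lambda f(\tau)-\psi(\tau^+)+\psi(\tau^-).$$

The $\psi$-terms telescope, so $e$ vanishes on neutral $W$-words by (7). For $\tau$ within $W$ we have $\bar g(\tau)=g(\tau)$ and the $\psi$-terms are zero. This gives (5). $\square$

**Lemma 5** *Let $f$ be regular and let $\sum_\tau f(\tau)y_\tau\ge\gamma$ be valid for $P^k_n$. Suppose that the following holds for every $W$ with $|W|\le4k+4$.*

($*$) *If a function $e$ on the $W$-words of length $k+1$ vanishes on all neutral $W$-words, then there is a function $\varphi$ with $e(\tau)=\varphi(\tau^+)-\varphi(\tau^-)$ for all $k$-edges $\tau$ within $W$.*

*Then the inequality defines a facet of $P^k_n$.*

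**Proof.** Concatenating blocks shows that the $c$-length of every tour of $[m]$ occurs as a value $f(K)$. So the face is nonempty and proper. Let $g$ be constant on it. It suffices to find $\lambda_0$ such that $g-\lambda_0f$ is constant on all tours.

An *exchange* replaces a part $AuvB$ of a tour by $AvuB$, where $A$ and $B$ have $k$ nodes each. It affects only $k$-edges within these $2k+2$ nodes. Any two tours are connected by a sequence of exchanges. Hence some exchange $E_0$ changes $f$. Choose $\lambda_0$ so that $E_0$ does not change $g-\lambda_0f$.

Let $E$ be any exchange, and let $W$ consist of the nodes involved in $E_0$ or $E$. Apply Lemma 4 and ($*$). The $\mu$-terms in (5) have the same sum on $AuvB$ and on $AvuB$. The $e$-terms sum to $\varphi(B)-\varphi(A)$ on both. So neither $E_0$ nor $E$ changes $g-\lambda f$. For $E_0$ this forces $\lambda=\lambda_0$. Thus no exchange changes $g-\lambda_0f$. $\square$

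We come to the main result. For a sequence $\sigma$ of nodes, let $\ell(\sigma)=\min\{\bar v: v\in\sigma\}$.

**Theorem 6** *Let $k\ge2$, and let $\sum c_{ij}x_{ij}\ge\gamma$ be a symmetric or asymmetric base inequality on $[m]$. Suppose that*

$$|V_1|\ge(2k+3)^2,\qquad |V_j|>(k-1)\sum_{i<j}|V_i|\quad(j=2,\dots,m). \tag{8}$$

*Then*

$$\sum_\tau c_{\ell(\tau^-),\,\ell(\tau^+)}\;y_\tau\ \ge\ \gamma \tag{9}$$

*defines a facet of $P^k_n$. On every tour its left-hand side is at most that of (1). For $k=2$ it is inequality (2) with the set (3).*

Partitions satisfying (8) exist for all $n\ge((2k+3)^2+1)k^{m-1}$. For $k=2$ this reads $n\ge25\cdot2^m$.

**Proof.** Let $f(\tau)$ be the coefficient of $y_\tau$. Slide a window of $k$ nodes around a tour $K$ and record its label $\ell$. This gives a closed walk on $[m]$ of length $f(K)$.

*Validity.* The label $1$ clearly occurs. For $j\ge2$, the nodes of the earlier classes cut $K$ into at most $\sum_{i<j}|V_i|$ paths. By (8) one of these paths contains at least $k$ nodes of $V_j$, and therefore a window with label $j$. Lemma 2a gives $f(K)\ge\gamma$.

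*Comparison with (1).* In each window select the last node of smallest class. As the window slides, the selected position never moves backwards, and it goes around $K$ once. So the walk arises from the class sequence of $K$ by deleting and repeating entries. This does not increase the length.

For $k=2$ we have, with brackets denoting indicators,

$$c_{\min(i,j),\min(j,l)}=[i<j]\,c_{ij}+[l<j]\,c_{jl}-[i<j][l<j]\,\Delta_{ijl}.$$

Along a tour, the first two terms count each edge between different classes exactly once. This gives (2) with (3).

*Facet property.* The function $f$ is regular with $U=\emptyset$, so it remains to verify ($*$). Let $\sigma$ be a sequence of $k$ distinct nodes of $W$, and let $p=\ell(\sigma)$. Every $k$ consecutive entries of $p^k\sigma p^k$ have label $p$, so this word is neutral. With $\varphi(\sigma):=e(p^k\sigma)$ we get $e(\sigma p^k)=-\varphi(\sigma)$.

Now let $\tau$ be a $k$-edge within $W$, with $p=\ell(\tau^-)$ and $q=\ell(\tau^+)$. In $p^k\tau q^k$ all labels up to $\tau^-$ equal $p$, and all labels from $\tau^+$ on equal $q$. So this word is neutral too, and

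$$0=e(p^k\tau q^k)=\varphi(\tau^-)+e(\tau)-\varphi(\tau^+).$$

Lemma 5 completes the proof. $\square$

**Remark 7** Suppose that $c_{uv}$ counts the sets $Z$ of a family $\mathcal Z$ that separate $u$ from $v$, as in the cut form of a clique tree inequality. Then $\Delta_{uvw}=2\nu_{uvw}$, where $\nu_{uvw}$ is the number of sets that separate $v$ from both $u$ and $w$. By the degree equations, the symmetric facet for $k=2$ becomes

$$\sum_{Z\in\mathcal Z}\ \sum_{uv\subset Z}x_{uv}+\sum_{uvw:\ \bar v>\bar u,\bar w}\nu_{uvw}\,y_{uvw}\ \le\ \sum_{Z\in\mathcal Z}|Z|-\frac\gamma2 .$$

Both types of 2-edges from [5] occur here: those that leave a set $Z$ for one node, and those that enter it for one node. The validity results of [5] do not need the growth condition (8).

## 4 The number of nodes

We now ask how many nodes a formula of type (2) needs.

**Definition 8** *For given classes $V_1,\dots,V_m$, a set $\mathcal S$ of 2-edges is* universal *if (2) is valid and defines a facet of $P^2_n$ for every base inequality on $[m]$.*

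Let $\mathcal S$ be universal, and call its members *marked*. Assume $m\ge12$ and merge the classes into $M=\lfloor m/2\rfloor$ *groups* of at least two classes each.

Let $S$ be a nonempty proper subset of $V$ that is a union of groups. Put $c_{ij}=1$ if $S$ separates $V_i$ from $V_j$, put $c_{ij}=0$ otherwise, and let $\gamma=2$. This subtour elimination constraint is a base inequality. A 2-edge is *$S$-crossing* if $S$ separates its middle node from both ends. On a tour, (2) reads

$$\#\{\text{edges between $S$ and }V\setminus S\}-2\,\#\{\text{marked $S$-crossing 2-edges}\}\ \ge\ 2. \tag{10}$$

These are the only inequalities we use. The following lemma holds in both the symmetric and the asymmetric case.

**Lemma 9**

*a) There is no tour in which every node of some group $X$ is the middle of a marked $X$-crossing 2-edge.*

*b) If $S$ is a union of groups, $z,v\in S$ and $u,w\notin S$, then $zuv$ and $uvw$ are not both marked.*

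*c) Let $uvw$ be unmarked, let $X$ be the group of $v$, and let $u,w\notin X$. Let $X'$ be a group containing none of $u,v,w$. Then $zuv$ or $vwz$ is marked for some $z\in X\cup X'$.*

**Proof.** a) For such a tour and $S=X$, the left-hand side of (10) would be at most $2|X|-2|X|=0$.

b) Continue $zuvw$ through the rest of $V\setminus S$ and then through the rest of $S$. This tour has four edges between the two sides. If both 2-edges were marked, it would violate (10).

c) Put $S=X\cup X'$. Both sides have at least four nodes. So there is a tour consisting of four paths, alternately inside and outside $S$, with at least two nodes each. It avoids $uvw$ and does not satisfy (10) with equality. Hence the facet (10) differs from the proper face $\{y_{uvw}=0\}$, and some tour $K$ on the facet contains $uvw$.

Suppose that c) fails. Delete from $K$ the node $v$ and the middle nodes of all marked $S$-crossing 2-edges of $K$. No two deleted nodes are adjacent, by b) applied to $S$ and its complement, and by our supposition. So each deletion lowers the number of edges between the two sides by two. Since (10) holds with equality for $K$, no such edge remains.

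The node $u\notin S$ survives, so all of $S$ has been deleted. In particular, every node of $X'$ is the middle of a marked 2-edge of $K$ with both ends outside $S$. This contradicts a). $\square$

**Theorem 10** *In the symmetric case, if $m\ge12$ and a universal set exists, then $n>(5/4)^{\lfloor m/2\rfloor-1}$.*

**Proof.** For $u,v$ in different groups, write $u\to v$ if one of the following holds:

- $zuv$ is marked for some $z$ in the group of $v$;
- $zuv$ is marked for two nodes $z$ from two different groups, neither of which contains $u$.

We cannot have both $u\to v$ and $v\to u$. Otherwise there are marked 2-edges $zuv$ and $wvu=uvw$ with $z$ outside the group of $u$ and $w$ outside the group of $v$. By the definition of $\to$, we can choose $z$ and $w$ in different groups. The union of the groups of $z$ and $v$ then contradicts Lemma 9b.

Let $\Gamma(v)$ be the set of nodes $u$ outside the group $X$ of $v$ for which $u\to v$ fails. We claim that $uvw$ is marked for all distinct $u,w\in\Gamma(v)$. If not, apply Lemma 9c with three different groups $X'$, which exist since $M\ge6$. Either one of the nodes $z$ obtained lies in $X$, or two of them, from different groups, are attached at the same end of $uvw$. In both cases $u\to v$ or $w\to v$, a contradiction.

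Disjoint paths can be completed to a tour. So by Lemma 9a we cannot assign pairwise disjoint pairs in $\Gamma(v)$ to all nodes $v$ of a group. By Hall's theorem, each group $X_j$ contains a nonempty set $A_j$ with $|\Gamma(A_j)|<2|A_j|$, where $\Gamma(A_j)=\bigcup_{v\in A_j}\Gamma(v)$.

Number the groups so that $a_j=|A_j|$ is nondecreasing, and put $s_r=a_1+\dots+a_r$. Any two nodes $u,v$ from different groups satisfy $u\in\Gamma(v)$ or $v\in\Gamma(u)$. Hence

$$\sum_{i<j\le r}a_ia_j\le\sum_{j\le r}a_j|\Gamma(A_j)|<2\sum_{j\le r}a_j^2 .$$

It follows that $s_r^2<5\sum_{j\le r}a_j^2\le5a_rs_r$. Thus $a_r>s_r/5$, that is, $s_r>\frac54s_{r-1}$. We conclude that $n\ge s_M>(5/4)^{M-1}$. $\square$

**Remark 11** Theorem 10 concerns inequalities of the form (2) with one set $\mathcal S$ for all facets. It does not exclude smaller liftings with other coefficients, or liftings adapted to the facet. In the Appendix we keep (1) unchanged on the cloned nodes, add $\binom m2$ auxiliary nodes, and obtain facets on $O(m^2)$ nodes.

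## 5 The asymmetric case

In a directed tour one can tell the first node of a run from the last one. This allows much smaller classes.

Declare 14 nodes of each class special. Write $u\sim v$ if $u$ and $v$ are both special or both ordinary.

**Theorem 12** *In the asymmetric case, if $|V_j|\ge20m$ for all $j$, then*

$$\mathcal S=\{uvw:\ u\not\sim v,\ v\sim w\}$$

*is universal. That is, (2) defines a facet of $P_{\mathbf{AQTSP}_n}$ for every base inequality on $[m]$.*

**Proof.** Give an arc $uv$ the label $s(uv)=\bar v$ if $u\sim v$, and $s(uv)=\bar u$ otherwise. Put $f(uvw)=c_{s(uv),s(vw)}$. Checking the four cases gives

$$f(uvw)=[u\not\sim v]\,c_{uv}+[v\sim w]\,c_{vw}-[u\not\sim v][v\sim w]\,\Delta_{uvw}.$$

So $f(K)$ is the left-hand side of (2) for every tour $K$.

Each class has more than $14m=|U|$ ordinary nodes. Hence one of them has an ordinary predecessor in $K$, and the arc entering it is labeled with its class. All labels therefore occur, and (2) is valid by Lemma 2a. The function $f$ is regular for $k=2$, since $20m-14\ge2\cdot14+49$.

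To verify ($*$), let $|W|\le12$, and choose two special nodes $a_p,b_p\in V_p\setminus W$ for every $p\in[m]$. For an arc $uv$ within $W$ with label $p$, define the words

$$L(uv)=\begin{cases}p\,p\,a_p,&u\text{ ordinary},\\ p\,p,&u\text{ special},\end{cases}\qquad R(uv)=\begin{cases}p\,p,&v\text{ ordinary},\\ b_p\,p\,p,&v\text{ special}.\end{cases}$$

All arcs of $L(uv)\,uv\,R(uv)$ have label $p$, so this word is neutral. With $\varphi(uv):=e(L(uv)\,uv)$ we get $e(uv\,R(uv))=-\varphi(uv)$.

For $uvw$ within $W$, the word $L(uv)\,uvw\,R(vw)$ repeats no node. Its labels are $s(uv)$ up to the arc $uv$, and $s(vw)$ from then on. So it is neutral, which gives $\varphi(uv)+e(uvw)-\varphi(vw)=0$. Lemma 5 applies. $\square$

**Theorem 13** *In the asymmetric case, if $m\ge12$ and a universal set exists, then $n>\lfloor m/2\rfloor^2/32$.*

**Proof.** We use the groups of Section 4. Go through the nodes of a group $X$ and greedily choose pairwise disjoint marked $X$-crossing 2-edges with these middle nodes. By Lemma 9a the process gets stuck at some node $r_X\in X$. Let $C_X$ be the set of end nodes chosen until then. We have $|C_X|<2|X|$, and $C_X$ contains an end of every marked $X$-crossing 2-edge with middle $r_X$.

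Let $p$ be a positive integer, and suppose that $q\ge16p$ groups have size at most $p$. Join two such groups $X,Y$ if $C_X$ meets $Y$ or $C_Y$ meets $X$. This graph has average degree less than $4p$. By Turán's theorem it has an independent set of size at least $q/(4p+1)>3$. Take four independent groups $X_1,\dots,X_4$, with corresponding nodes $r_i$ and sets $C_i$.

The 2-edge $r_1r_2r_3$ is unmarked, since its ends avoid $C_2$. By Lemma 9c, $zr_1r_2$ or $r_2r_3z$ is marked for some $z\in X_2\cup X_4$. But $X_2\cup X_4$ avoids both $C_1$ and $C_3$, a contradiction.

So the $t$-th smallest group has more than $t/16$ nodes. Summing over $t\le M$ proves the bound. $\square$

Theorems 6, 10, 12 and 13 together give the following.

**Corollary 14** *The least $n$ for which some partition into $m$ classes admits a universal set is $2^{\Theta(m)}$ for the SQTSP and $\Theta(m^2)$ for the AQTSP.*

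## Appendix

We consider the symmetric case with $k=2$. Let each class contain at least $2m+47$ ordinary nodes, and add one special node $t_{il}=t_{li}$ for each pair $\{i,l\}\subset[m]$. Place $t_{il}$ in one of the classes $i+1$, $l+1$ (modulo $m$) that differs from both $i$ and $l$. Each class then receives at most $m-1$ special nodes. The smallest possible total is $n=m(2m+47)+\binom m2$.

For $t=t_{il}$, let $\pi_t$ be the transposition of $i$ and $l$. Edges with a special end receive a *label*. We set $s(tv)=\pi_t(\bar v)$ if $t$ is special and $v$ is ordinary, and $s(tt')=1$ if both ends are special. Define $b_{uvw}=b_{wvu}$ by

$$b_{uvw}=\begin{cases}0,&u,v,w\text{ ordinary},\\ c_{s(uv),s(vw)},&uv\text{ and }vw\text{ both labeled},\\ -c_{vw},&v,w\text{ ordinary},\ \bar v\ne\bar w,\ u=t_{\bar v\bar w},\\ c_{s(uv),\bar v},&v,w\text{ ordinary},\ u\text{ any other special node}.\end{cases}$$

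**Theorem 15** *With these classes and special nodes, for every symmetric base inequality on $[m]$ the inequality*

$$\sum_{uv:\ u,v\text{ ordinary}}c_{uv}x_{uv}+\sum_{uvw}b_{uvw}\,y_{uvw}\ \ge\ \gamma \tag{11}$$

*defines a facet of $P_{\mathbf{SQTSP}_n}$.*

**Proof.** Let $f(uvw)$ be $b_{uvw}$ plus half the $c$-length of the unlabeled edges among $uv$ and $vw$. Then $f(K)$ is the left-hand side of (11), and $f$ is regular.

*Traces.* Call an ordinary node $v$ of a tour or word *hidden* if both its neighbors are special, or if its neighbors are an ordinary node $w$ with $\bar w\ne\bar v$ and the node $t_{\bar v\bar w}$. Two hidden nodes are never adjacent. They would need the same special node on both sides, which would close a triangle.

The *trace* lists, in order, the labels of the labeled edges and the classes of the ordinary nodes that are not hidden. By the definition of $b$, the $f$-value of a tour or of a word $iiQjj$ equals the $c$-length of its trace. In particular, for a hidden node of the second kind, $b_{uvw}$ cancels $c_{vw}$, and the trace passes from $s(uv)=\bar w$ to $\bar w$.

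*Validity.* In a tour, at most $2(m-1)$ nodes are adjacent to a node $t_{jl}$ with $j$ fixed. So some ordinary $v\in V_j$ is adjacent to none of them. Either $v$ is not hidden, or its edges have label $j$. Hence the trace visits every $j\in[m]$, and Lemma 2a applies.

*Condition ($*$).* Let $u,v\in W$ be distinct. If both are ordinary, put $L(uv)=\bar u\bar u$ and $R(uv)=\bar v\bar v$. If $uv$ has label $p$, put

$$L(uv)=\begin{cases}p\,p,&u\text{ ordinary},\\ p\,p\,\pi_u(p),&u\text{ special},\end{cases}\qquad R(uv)=\begin{cases}p\,p,&v\text{ ordinary},\\ \pi_v(p)\,p\,p,&v\text{ special}.\end{cases}$$

In the labeled case, every label in $L(uv)\,uv\,R(uv)$ is $p$, and every ordinary entry of another class is hidden. So the trace is constant. In both cases the word is neutral. With $\varphi(uv):=e(L(uv)\,uv)$ we get $e(uv\,R(uv))=-\varphi(uv)$.

Now let $uvw$ lie within $W$. Put $p=s(uv)$ if $uv$ is labeled and $p=\bar u$ otherwise. Put $q=s(vw)$ if $vw$ is labeled and $q=\bar w$ otherwise. Up to repetitions, the trace of $L(uv)\,uvw\,R(vw)$ is $p,\bar v,q$, where $\bar v$ is absent if $v$ is special or hidden. If $\bar v$ is absent or belongs to $\{p,q\}$, the word is neutral, and $e(uvw)=\varphi(vw)-\varphi(uv)$ follows.

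Otherwise $v$ is ordinary and not hidden, so it has an ordinary neighbor. Suppose first that $w$ is ordinary. Then $\bar w=q\ne\bar v$, and $u\ne t:=t_{\bar v\bar w}$. Put $R^*=t\,\bar w\,\bar v\,\bar v$. In $vwR^*$ the node $w$ and the entry $\bar w$ are hidden, and both edges at $t$ have label $\bar v$.

Hence $L(vw)\,vw\,R^*$ has constant trace, which gives $e(vwR^*)=-\varphi(vw)$. The word $L(uv)\,uvw\,R^*$ has trace $p,\bar v$ up to repetitions, and at most six entries between its two end pairs. So it is neutral, and again $\varphi(uv)+e(uvw)-\varphi(vw)=0$.

If instead $u$ is ordinary, the mirrored argument applies, with $L(uv)$ replaced by $\bar v\,\bar v\,\bar u\,t_{\bar u\bar v}$. Lemma 5 completes the proof. $\square$
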